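# A Short Proof of the Multilevel Work Bound for Sparse Tensor Train Approximation of Parametric PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under four assumptions on accuracy and cost, the multilevel least squares method of Eigel, Trunschke and Wrischnig attains the error $O(L2^{-\alpha L})$ with probability $1-p$, for $O(\log(2/p))$ times the work of one solve on the finest level $L$. This note gives a self-contained proof of that theorem and of its application to sparse tensor trains. The application concerns affine diffusion problems with Lipschitz, weighted uniformly elliptic coefficients, summable weights, and a linear-cost solver whose work grows faster across levels than the sample sizes. The compressed sensing theory in the original argument is replaced by a variance computation and McDiarmid's inequality, which also removes the logarithmic loss in the sparsity. For semi-sparse tensor trains, the original claim is shown to fail for arbitrary minimisers, and corrected versions are proved.

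## 1. Introduction

Surrogates for parametric PDEs are built from solves at sampled parameter values. Multilevel methods move most of these solves to coarse meshes. We revisit the analysis of one such method, due to Eigel, Trunschke and Wrischnig [5], and show that it needs only elementary probability.

### 1.1. Motivation

The main result of [5] has two parts. A general theorem [5, Theorem 2] derives the error and work bounds from assumptions (A1)–(A4). These assumptions are then verified for a diffusion problem and classes of sparse tensor trains (TT). The first part is a standard summation over levels, which we only condense. The difficulty lies in the second part, above all in the stability of least squares.

For stability, [5] uses, through [13], the restricted isometry property (RIP) of weighted sparse vectors, a theorem of Rauhut and Ward [9] proved by chaining. However, the weights in [5] are also assumed to satisfy
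$$\Omega:=\sum_\nu \|L_\nu\|_\infty^2/\omega_\nu<\infty ,$$
where $L_\nu$ are the normalised Legendre polynomials. A vector of weighted sparsity $r$ only uses indices with $\omega_\nu^2\le r$, and over *all* such indices
$$\sum_{\omega_\nu^2\le r}\|L_\nu\|_\infty^2\le\Omega\sqrt r .$$
The whole sparse class therefore lies in one linear space on which a second moment bound proves stability with $O(r)$ samples. There is no need to distinguish between supports.

### 1.2. Related work and contributions

Level-dependent sample sizes were analysed for collocation in [12] and for least squares in linear spaces in [6]. The closest predecessor of [5] is the multilevel compressed sensing method of Bouchot, Rauhut and Schwab [1], which also relies on the weighted RIP. The sparse and semi-sparse TT classes come from [13].

The tools used here are known. Stability of least squares in a linear space is the subject of [3]. Hilbert–Schmidt concentration of empirical covariances, with or without regularisation, is standard in kernel learning [2, 10]. The weighted Stechkin inequality is from [9], holomorphy in the parameters from [4], and the duality argument is that of Aubin and Nitsche, used as in [1]. Our observation is that the hypotheses of [5] let these tools replace its compressed sensing argument.

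1. **Stability without compressed sensing.** If $\Omega<\infty$, then $\lceil144\,\Omega^2r\log(1/p)\rceil$ samples suffice for the sparse class, for $p\le1/2$. The bound in [5] contains the further term $rM\log^3(r)\log(N)$, for $M$ parameters and degree $N$.

2. **A direct regularity argument.** Orthogonality and parity bound the Legendre coefficients, in place of the conversion formulas and Stirling estimates of [5, Appendix B]. The finite element error is proved for complex parameters, where it is needed.

3. **The semi-sparse class.** As defined in [5], this class can violate both (A3) and the final error bound when arbitrary minimisers are allowed. We prove the bound after restricting the indices, or with a sample exponent that depends on the weights. For the geometric weights of [5] and fixed $M$, no loss in the exponent occurs.

No lemma of [5] or [13] is used.

## 2. Setting

Let $D\subset\mathbb R^d$ be a bounded Lipschitz polyhedron and $V=H_0^1(D)$, with $\|v\|_V=\|\nabla v\|_{L^2(D)}$. Let $\mu$ be the uniform probability measure on $U=[-1,1]^M$, where $M<\infty$. For $y\in U$ put
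$$a(y)=a_0+\sum_{m=1}^My_ma_m,\qquad \mathcal A_y(v,w)=\int_Da(y)\,\nabla v\cdot\nabla w\,dx .$$
Given $f,G\in V^*$, let $u(y)\in V$ solve $\mathcal A_y(u(y),\cdot)=f$. Let $u_l(y)$ be its Galerkin approximation in a space $V_l\subset V$. The quantity of interest and its discretisations are
$$g=G(u),\qquad g_l=G(u_l)\quad(l\ge1),\qquad g_0:=0 .$$
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\mu)$ and $L^\infty(\mu)$.

## 3. Work estimates for general multilevel methods

In this section $g$ and $g_l$ are arbitrary elements of a quasi-normed space $\mathcal S$ that embeds continuously in $L^\infty(\mu)$. Let $w$ be a weight function with $\int w^{-1}d\mu=1$, draw $y_1,\dots,y_n$ independently from $w^{-1}\mu$, and set
$$\|v\|_n^2=\frac1n\sum_{i=1}^nw(y_i)v(y_i)^2 .$$
Given model classes $\mathcal M_\gamma$, we denote by $P_\gamma^nz$ any minimiser of $\|z-v\|_n$ over $v\in\mathcal M_\gamma$.

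The assumptions of [5] are as follows. They are needed only for $\gamma\in(0,1]$ and $p\in(0,1/2]$, and their positive constants do not depend on $l,\gamma,p,z$.

- **(A1)** $\|g-g_l\|_{\mathcal S}\le A2^{-\alpha l}$ for $l\ge0$.
- **(A2)** $\inf_{v\in\mathcal M_\gamma}\|z-v\|_\infty\le C\gamma\|z\|_{\mathcal S}$ for $z\in\mathcal S$.
- **(A3)** There is $n=n_{p,\gamma}\le n_0\gamma^{-\beta}\log(1/p)$ such that each $z\in L^\infty(\mu)$ satisfies $\|z-P^n_\gamma z\|\le B\inf_{v\in\mathcal M_\gamma}\|z-v\|_\infty$ with probability at least $1-p$.
- **(A4)** One evaluation of $g_l$ costs $\tau_l\asymp2^{\delta l}$, where $\delta>\alpha\beta$.

Assumptions (A2) and (A3) enter only through the following consequence.

- **(R)** There is $n=n_{p,\gamma}\le n_0\gamma^{-\beta}\log(1/p)$ such that each $z\in\mathcal S$ satisfies $\|z-P_\gamma^nz\|\lesssim\gamma\|z\|_{\mathcal S}$ with probability at least $1-p$.

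For $L\ge1$ and $p\in(0,1)$ put $\gamma_l=2^{-\alpha(L-l)}$, $p_l=2^{-(L-l)-1}p$ and $n_l=n_{p_l,\gamma_l}$. The multilevel approximation and its work overhead are
$$\tilde g_L=\sum_{l=1}^LP_{\gamma_l}^{n_l}(g_l-g_{l-1}),\qquad \omega_L^{\rm ML}=\frac1{\tau_L}\sum_{l=1}^Ln_l\tau_l .$$
As in [5], only PDE solves are counted.

**Theorem 1** ([5, Theorem 2]). *Assume (A1)–(A4), or just (A1), (R) and (A4). Then, with constants independent of $L$ and $p$,*
$$\|g-\tilde g_L\|\lesssim L2^{-\alpha L}\quad\text{with probability at least }1-p,\qquad \omega_L^{\rm ML}\lesssim\log(2/p).$$

*Proof.* Put $k=L-l$ and $x=2^{\alpha\beta-\delta}<1$. By (A1), $\|g_l-g_{l-1}\|_{\mathcal S}\lesssim2^{-\alpha l}$. Since $\log(1/p_l)\le(k+1)\log(2/p)$, level $l$ has

- error $\lesssim\gamma_l2^{-\alpha l}=2^{-\alpha L}$, except with probability $2^{-k-1}p$, by (R);
- relative cost $n_l\tau_l/\tau_L\lesssim(k+1)x^k\log(2/p)$, by (A4).

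Sum over the $L$ levels, using $\sum_k2^{-k-1}\le1$ and $\sum_k(k+1)x^k\le(1-x)^{-2}$, and add $\|g-g_L\|\lesssim2^{-\alpha L}$. ∎

For $p\le1/2$ the overhead is $O(\log(1/p))$, as written in [5]. The factor $2$ matters only as $p\to1$, since the overhead is at least $1$.

## 4. The multilevel method with sparse tensor trains

### 4.1. Definitions and hypotheses

From now on $w=1$, as in [5]. Let $(L_\nu)_{\nu\in\mathbb N_0^M}$ be the orthonormal Legendre basis of $L^2(\mu)$, and let $\hat z_\nu$ be the coefficients of $z$. Put
$$\underline\omega_\nu:=\|L_\nu\|_\infty=\prod_m(2\nu_m+1)^{1/2}.$$
We make three hypotheses.

**(H1)** The functions $a_0,\dots,a_M$ are Lipschitz, and there are $\rho_m>1$ with
$$r_\rho:=\inf_D\Big(a_0-\sum_m\rho_m|a_m|\Big)>0 .$$

**(H2)** We have $f\in H^{-1+t}(D)$ and $G\in H^{-1+t'}(D)$, where $t,t'\in[0,\frac12)$ and $\alpha:=t+t'>0$. The $V_l$ are conforming finite element spaces of fixed degree at least one, on shape-regular affine meshes of width $h_l=2^{-l}h_0$.

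**(H3)** For some $q\in(0,1)$, the positive weights $\omega_\nu$ satisfy
$$\Omega:=\sum_\nu\frac{\underline\omega_\nu^2}{\omega_\nu}<\infty,\qquad W:=\big\|\big(\omega_\nu^{(2-q)/q}\rho^{-\nu}\big)_\nu\big\|_{\ell^q}<\infty .$$

The case $t'=0$ is the one argued in [5]. There, the sequence $\underline\omega_\nu\omega_\nu^{(2-q)/q}\rho^{-\nu}$ is assumed to lie in $\ell^q$ in Section 4.7 and in $\ell^1$ in Section 4.1. The first version implies $W<\infty$. The second does too, once $\rho$ is replaced by $\theta\rho$ with $\theta>1$ close to $1$. Indeed, this preserves (H1), and $(\theta^{-|\nu|})_\nu\in\ell^q$.

Set
$$\beta_0=\frac q{1-q},\qquad \|z\|_{\mathcal S}^q=\sum_\nu\omega_\nu^{2-q}|\hat z_\nu|^q,\qquad \|z\|_\omega^2=\sum_\nu\omega_\nu^2\hat z_\nu^2 ,$$
and let $\mathcal S=\{z\in L^2(\mu):\|z\|_{\mathcal S}<\infty\}$. Since $1\le\underline\omega_\nu\le\underline\omega_\nu^2\le\Omega\omega_\nu$ and $\|\cdot\|_{\ell^1}\le\|\cdot\|_{\ell^q}$,
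$$\|z\|_\infty\le\Omega\sum_\nu\omega_\nu|\hat z_\nu|\le\Omega^{1+2/\beta_0}\|z\|_{\mathcal S}.\tag{1}$$

### 4.2. The model classes

Put $r=\gamma^{-\beta_0}$ and
$$X_r=\operatorname{span}\{L_\nu:\omega_\nu^2\le r\}.$$
This space is finite-dimensional because $\Omega<\infty$. Both classes of [5] consist of coefficient tensors $\hat v=Qc$ on a box $\{0,\dots,N\}^M$ containing the indices of $X_r$. The TT ranks are unrestricted.

In the *sparse* class, the columns of $Q$ are distinct unit vectors, and the weighted sparsity of the core $c$ is at most $r$. Thus $Q$ merely relocates entries together with their weights. Unrestricted ranks allow $Q=I$, so the class is
$$\mathcal M_\gamma^1=\Big\{v:\sum_{\hat v_\nu\ne0}\omega_\nu^2\le r\Big\}\subseteq X_r .$$

In the *semi-sparse* class $\mathcal M^2_\gamma$, the matrix $Q$ has orthonormal columns, whose number is a multiple of $N+1$. One requires
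$$Q^\top\operatorname{diag}(\omega^2)Q=\operatorname{diag}(\kappa_j),\qquad\sum_{c_j\ne0}\kappa_j\le r .$$
Taking $Q=I$ shows that $\mathcal M_\gamma^1\subseteq\mathcal M_\gamma^2$. Also $\|v\|_\omega^2=\sum_j\kappa_jc_j^2$ and $\|v\|^2=\sum_jc_j^2$. Hence
$$\|v\|_\omega^2\le r\|v\|^2\qquad\text{for }v\in X_r\cup\mathcal M_\gamma^2.\tag{2}$$

**Theorem 2.** *Assume (H1)–(H3), and let $\mathcal M_\gamma^1\subseteq\mathcal M_\gamma\subseteq X_r$. This includes the sparse class $\mathcal M_\gamma^1$ and the restricted semi-sparse class $\mathcal M_\gamma^2\cap X_r$. Then (A1)–(A3) hold with*
$$\alpha=t+t',\qquad\beta=\beta_0,\qquad n_{p,\gamma}=\big\lceil144\,\Omega^2\gamma^{-\beta_0}\log(1/p)\big\rceil .$$
*If also $\tau_l\asymp2^{dl}$ and $\alpha\beta_0<d$, the bounds of Theorem 1 hold.*

The unrestricted class $\mathcal M_\gamma^2$ is treated in Appendix A.

### 4.3. Verification of (A1)

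Let $\mathbb D=\{\zeta\in\mathbb C^M:|\zeta_m|<\rho_m\text{ for all }m\}$. Put
$$\Pi=\prod_m(1-\rho_m^{-2})^{-1},\qquad R_\rho=\sup_{\zeta\in\mathbb D}\|a(\zeta)\|_{W^{1,\infty}(D)}<\infty .$$

**Lemma 3.** *If $F$ is holomorphic on $\mathbb D$ and $|F|\le J$ there, then $\|F\|_{\mathcal S}\le\Pi WJ$.*

*Proof.* By Cauchy's estimates, $F(y)=\sum_kF_ky^k$ with $|F_k|\le J\rho^{-k}$, and the series converges uniformly on $U$. The integral $\int y^kL_\nu\,d\mu$ has modulus at most $1$ by Cauchy–Schwarz. By orthogonality and parity, it vanishes unless $k\in\nu+2\mathbb N_0^M$. Therefore
$$|\hat F_\nu|\le J\sum_{j\in\mathbb N_0^M}\rho^{-\nu-2j}=J\Pi\rho^{-\nu}.$$
Insert this in the definition of $\|F\|_{\mathcal S}$. ∎

We use two classical facts, valid for $0\le t<\frac12$.

- If $v\in V$ and $\Delta v\in H^{-1+t}(D)$, then $\|v\|_{H^{1+t}}\lesssim\|\Delta v\|_{H^{-1+t}}$. This is the regularity of the Dirichlet Laplacian on bounded Lipschitz domains [7, 11].
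- If $v\in V\cap H^{1+t}(D)$, then $\operatorname{dist}_V(v,V_l)\lesssim h_l^t\|v\|_{H^{1+t}}$ [14, Chapter 22].

**Lemma 4.** *For $l\ge0$, the function $g-g_l$ extends holomorphically to $\mathbb D$, where $|g-g_l|\lesssim2^{-\alpha l}$.*

*Proof.* Complexify $V$ and $V_l$, keeping $\mathcal A_\zeta$ bilinear. For $\zeta\in\mathbb D$ we have $\operatorname{Re}a(\zeta)\ge r_\rho$. By Lax–Milgram, $u(\zeta)$ and $u_l(\zeta)$ exist and have norm at most $\|f\|_{V^*}/r_\rho$. They are holomorphic, because they are obtained by inverting operators that are affine in $\zeta$. This settles $l=0$.

Fix $\zeta$ and test the equation with $v/a$, where $v\in V$:
$$\int_D\nabla u\cdot\nabla v=f(v/a)+\int_D\frac va\,\nabla a\cdot\nabla u .$$
Multiplication by $1/a$ is bounded on $L^2$ and $H^1_0$, hence on $H_0^{1-t}$, with bounds depending only on $r_\rho$, $R_\rho$ and $D$. The right side is therefore $\lesssim\|f\|_{H^{-1+t}}\|v\|_{H^{1-t}}$. The first fact, applied to real and imaginary parts, gives $\|u\|_{H^{1+t}}\lesssim\|f\|_{H^{-1+t}}$. In the same way, the solution $\psi$ of $\mathcal A_\zeta(\psi,\cdot)=G$ satisfies $\|\psi\|_{H^{1+t'}}\lesssim\|G\|_{H^{-1+t'}}$.

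Galerkin orthogonality gives $g-g_l=\mathcal A_\zeta(\psi-v,u-u_l)$ for every $v\in V_l$. By Céa's lemma and the second fact,
$$|g-g_l|\le\frac{R_\rho^2}{r_\rho}\operatorname{dist}_V(\psi,V_l)\operatorname{dist}_V(u,V_l)\lesssim h_l^{t+t'}.\qquad∎$$

The two lemmas show that $g,g_l\in\mathcal S$ and prove (A1).

### 4.4. Verification of (A2)

We prove the weighted Stechkin bound by thresholding. Normalise $\|z\|_{\mathcal S}=1$, and let $v$ retain the coefficients of $z$ in
$$T=\{\nu:|\hat z_\nu|>r^{-1/q}\omega_\nu\}.$$
Then
$$\omega_\nu^2\le r\,\omega_\nu^{2-q}|\hat z_\nu|^q\quad(\nu\in T),\qquad \omega_\nu|\hat z_\nu|\le\gamma\,\omega_\nu^{2-q}|\hat z_\nu|^q\quad(\nu\notin T).$$
Summing the first inequality gives $v\in\mathcal M_\gamma^1$. Summing the second and using (1) gives
$$\|z-v\|_\infty\le\Omega\gamma\|z\|_{\mathcal S}.\tag{3}$$

### 4.5. Verification of (A3)

We use McDiarmid's inequality [8]. If $Z$ is a function of $n$ independent variables and changes by at most $b$ when one variable is changed, then $\mathbb P(Z>\mathbb EZ+s)\le\exp(-2s^2/(nb^2))$ for $s>0$.

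For $\lambda>0$ put
$$K_\lambda:=\sum_\nu\frac{\underline\omega_\nu^2}{1+\omega_\nu^2/\lambda}\le\Omega\sqrt\lambda ,$$
where the inequality follows from $1+x^2\ge x$.

**Lemma 5.** *Let $p\le1/2$ and $n\ge144K_\lambda^2\log(1/p)$. With probability at least $1-p$, every polynomial $v$ satisfies*
$$\big|\|v\|_n^2-\|v\|^2\big|\le\tfrac14\big(\|v\|^2+\lambda^{-1}\|v\|_\omega^2\big).\tag{4}$$

*Proof.* Write $K=K_\lambda$ and $b_\nu=(1+\omega_\nu^2/\lambda)^{-1/2}$, and let $\phi(y)=(b_\nu L_\nu(y))_\nu\in\ell^2$. The independent vectors $Y_i=\phi(y_i)\otimes\phi(y_i)\in\ell^2\otimes\ell^2$ have norm at most $K$. Put
$$Z=\Big|\frac1n\sum_{i=1}^n(Y_i-\mathbb EY_i)\Big| .$$
Variances add, so $\mathbb EZ\le K/\sqrt n$. Changing one sample changes $Z$ by at most $2K/n$. Hence, with probability at least $1-p$,
$$Z\le\frac{K}{\sqrt n}\Big(1+\sqrt{2\log(1/p)}\Big)\le3K\sqrt{\frac{\log(1/p)}n}\le\frac14 .$$
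For $c=(\hat v_\nu/b_\nu)_\nu$ we have $v(y_i)^2=\langle c\otimes c,Y_i\rangle$. By Cauchy–Schwarz, the left side of (4) is at most $Z|c|^2$. Finally, $|c|^2=\|v\|^2+\lambda^{-1}\|v\|_\omega^2$. ∎

Apply the lemma with $\lambda=r$ and $n\ge n_{p,\gamma}$. By (2) and (4), $\|e\|^2\le2\|e\|_n^2$ for all $e\in X_r$.

Let $\tilde z=P_\gamma^nz$ and fix $v\in\mathcal M_\gamma$. Minimality gives, almost surely,
$$\|\tilde z-v\|_n\le2\|z-v\|_n\le2\|z-v\|_\infty.\tag{5}$$
Since $\tilde z-v\in X_r$,
$$\|z-\tilde z\|\le\|z-v\|+\sqrt2\,\|\tilde z-v\|_n\le(1+2\sqrt2)\|z-v\|_\infty .$$
Letting $v$ run through a minimising sequence proves (A3), with $n_0=144\,\Omega^2+2$.

**Remark 6.** The exponent printed in [5] is $\beta_0-\varepsilon$, although the calculation there, which uses $r^{1+\varepsilon}$ samples, gives $\beta_0+\varepsilon$. The printed value is nevertheless valid for the classes of Theorem 2 when $\varepsilon<\beta_0/2$.

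To see this, consider an $m$-dimensional space whose orthonormal basis has sum of squares at most $K$ everywhere. By [3, Theorem 1], $\|e\|^2\le2\|e\|_n^2$ holds on that space except with probability $2m\exp(-cn/K)$, where $c>0$ is absolute. For $X_r$ we may take $m\le K=\Omega\sqrt r$. Using this in place of Lemma 5 gives (A3) for every $\beta>\beta_0/2$.

### 4.6. Verification of (A4)

As in [5], the relation $\tau_l\asymp2^{dl}$ expresses the use of uniform refinement and a solver of linear complexity. Together with $\alpha\beta_0<d$, it is (A4) with $\delta=d$. This completes the proof of Theorem 2. ∎

### 4.7. Dependence of the constants on $M$

Apart from the solver cost, $M$ enters Theorem 2 only through $r_\rho^{-1}$, $R_\rho$, $\Pi$, $W$ and $\Omega$. The result is therefore uniform over any family of problems for which these quantities stay bounded. Note that $R_\rho$ is a Lipschitz bound for complex parameters. We make no claim about the particular parameter ranges listed in [5, Section 4.7].

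## Appendix A. The unrestricted semi-sparse class

By (2), Lemma 5 with $\lambda=r$ proves the RIP with constant $1/2$ on $\mathcal M_\gamma^2$ itself. No transfer from sparse vectors is needed. Least squares, however, requires control of differences. The argument in [5, Appendix D] treats a difference of two elements of sparsity $r$ as an element of sparsity $2r$, which is false for this class. We first prove a valid bound and then give a counterexample.

### A.1. A corrected bound

**Proposition 7.** *Assume (H1)–(H3), and suppose that $\Omega_\sigma:=\sum_\nu\underline\omega_\nu^2\omega_\nu^{-\sigma}<\infty$ for some $\sigma\in(0,1]$. Then (R) holds for every least squares minimiser in $\mathcal M_\gamma^2$, with $\beta=\sigma(2+\beta_0)$. If also $\tau_l\asymp2^{dl}$ and $\alpha\beta<d$, the bounds of Theorem 1 hold.*

*Proof.* Take $\lambda=2r\gamma^{-2}=2\gamma^{-(2+\beta_0)}$. Since $1+x^2\ge x^\sigma$, we have $K_\lambda^2\le\Omega_\sigma^2\lambda^\sigma$. Thus Lemma 5 applies with $n\lesssim\gamma^{-\beta}\log(1/p)$.

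Let $v$ be the truncation of $z$ from (3), so that $\|v\|\le\|z\|$. Let $\tilde z$ be a minimiser and put $e=\tilde z-v$. Applying (2) to $\tilde z$ and $v$ separately gives $\|e\|_\omega\le\sqrt r\,(\|e\|+2\|z\|)$. As $\gamma\le1$,
$$\lambda^{-1}\|e\|_\omega^2\le\|e\|^2+4\gamma^2\|z\|^2 .$$
Now (4) and (5) yield
$$\|e\|^2\le2\|e\|_n^2+2\gamma^2\|z\|^2\le8\|z-v\|_\infty^2+2\gamma^2\|z\|^2 .$$
By (1) and (3), $\|z-\tilde z\|\lesssim\gamma\|z\|_{\mathcal S}$. ∎

The choice $\sigma=1$ is always admissible. For fixed $M$, the geometrically growing weights of [5, Section 4.7] satisfy $\Omega_\sigma<\infty$ for every $\sigma>0$. For those weights, $\sigma=q/(2-q)$ gives $\beta=\beta_0$, and smaller $\sigma$ gives smaller exponents.

### A.2. A counterexample

Take $M=2$, $N\ge(r-1)/2$, and the polynomially growing weights of [5, Section 4.7]:
$$\omega_\nu=(2\nu_1+1)^3(2\nu_2+1)^{1+2\log_23}.$$
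They satisfy (H3) for all $q\in(0,1)$ and $\rho>1$.

**Proposition 8.** *Let $r\ge9$ and $1\le n\le N^2$. For any $n$ sample points, some $v\in\mathcal M_\gamma^2$ equals $1$ at all of them and satisfies $\|v-1\|=\frac12(9n)^{-4}$.*

*Proof.* We first show that every nonzero $v$ with coefficients in the box and $\|v\|_\omega^2\le r\|v\|^2$ belongs to $\mathcal M_\gamma^2$. Take $\hat v/\|v\|$ as the first column of $Q$. The orthogonal complement of $\{\hat v,\omega^2\hat v\}$ has dimension at least $(N+1)^2-2\ge N$. In an $N$-dimensional subspace of it, choose an orthonormal basis diagonalising the form $\|\cdot\|_\omega^2$, and use this basis as the remaining columns. Then $Q$ is admissible, and the core $c=(\|v\|,0,\dots,0)$ has weight $\kappa_1=\|v\|_\omega^2/\|v\|^2\le r$.

Now let $k=\lfloor\sqrt n\rfloor\le N$. Since $(k+1)^2>n$, some polynomial $h$ of degree at most $k$ in each variable vanishes at all sample points and has $\|h\|=1$. It satisfies $\|h\|_\omega\le(2k+1)^8\le(9n)^4$. For $v=1+\frac12(9n)^{-4}h$ we get $\|v\|_\omega\le\frac32$ and $\|v\|\ge\frac12$. Hence $v\in\mathcal M_\gamma^2$. ∎

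For the target $z=1\in\mathcal M_\gamma^2$, this $v$ is a least squares minimiser with positive error, whereas the best approximation error is zero. So (A3) fails at the sample sizes of [5] for large $r$.

The multilevel bound can fail as well. Take $a\equiv1$ and data with $g_1\ne0$, so that all $g_l$ are constant. Let $q=1/10$, so that $\beta_0=1/9$, and let $\beta<2/9$. Fix $p$. On level $1$ we have $n_1\lesssim L2^{\alpha\beta L}$ and $N^2\gtrsim2^{2\alpha L/9}$, so Proposition 8 applies for large $L$. Choose the minimiser $g_1v$ on that level and the exact constants on all other levels. For every draw of the samples,
$$\|g-\tilde g_L\|\ge c\,L^{-4}2^{-4\alpha\beta L}-O(2^{-\alpha L})$$
with some $c>0$. Since $4\beta<1$, this is not $O(L2^{-\alpha L})$.

Some further condition, such as those in Theorem 2 or Proposition 7, is therefore necessary for the semi-sparse class. The example concerns arbitrary exact minimisers. It does not address particular selection rules or the output of the SSALS algorithm of [13].
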